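\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Does Information Have Viscosity?\\ A Transport Law for Thermal Machines, and the\\ Time and Energy of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that moving $m$ bits a distance $L$ in time $T$ dissipates energy $\tilde\Omega(mL^2/T)$, once $L$ exceeds a logarithmic threshold. The law holds for every encoding, in classical or quantum lattice machines with polylogarithmically many bits per site whose dynamics consist of local Markovian jumps at bounded rates. It also holds, under standard regularity assumptions, for lattices of Newtonian particles with friction, thermal noise and bounded interaction forces. Conversely, we construct a classical machine with no external clock that runs reversible parallel programs at the matching cost. For such jump machines this determines the time--energy tradeoff of $n\times n$ matrix multiplication over all layouts: the optimal product is $\tilde\Theta(n^4)$ in the plane and $\tilde\Theta(n^{10/3})$ in space. Thus quadratic time and energy is optimal in two dimensions, and $n^{5/3}$ is optimal in three. Energy means entropy production during the run; building the machine is not charged.
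\end{abstract}

\section{Introduction}

Imagine a finished computer, sitting at room temperature, with two $n\times n$ matrices already in its memory. You want their product by tomorrow. What is the smallest electricity bill you could hope for? Counting operations will not tell you, since logic can be made reversible and reversible gates get cheaper as they slow down. Counting wires will not tell you either. The designer might spread a signal so thinly that no wire appears to carry anything. It is not obvious that there is any quantity one is obliged to pay for.

Valiant~\cite{Val23} made this issue concrete by describing frictionless devices that multiply matrices in time and energy $\tilde O(n^2)$. He asked for a fine-grained Church--Turing thesis that accounts for energy, and in particular for lower bounds on natural problems. The difficulty is that a lower bound proved from a price list, with so much per gate and so much per meter, says nothing about a gadget that is missing from the list.
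\begin{quote}
\emph{Is there a cost that follows from locality and thermodynamics alone, however a device represents its data? Is that cost large enough to determine the time and energy needed for a natural problem?}
\end{quote}

We answer both questions for \emph{thermal machines}, in which local classical or quantum transitions occur at bounded rates and each obeys the second law. These include the local Markov jump processes used in stochastic thermodynamics to model chemical and electronic devices. The machines may be driven by an arbitrary input-independent schedule. Energy is entropy production during the run, with no charge for construction. Section~\ref{sec:model} gives the definitions.

\paragraph{A transport law.} In a lattice machine with polylogarithmically many bits per site, delivering $m$ bits over a distance $L\ge C\log m$ in time $T$ requires energy
\[
E=\tilde\Omega\big(mL^2/T\big).
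\]
This is the work needed to drag $m$ objects through a viscous fluid at speed $L/T$, although the proof never identifies any objects. The general inequality, Theorem~\ref{thm:law}, has explicit constants and holds for every pattern of interactions. Theorem~\ref{thm:newton} proves it for Newtonian particles with friction and thermal noise, assuming a fixed pattern of bounded interaction forces and regular densities. Exactly frictionless devices, such as Valiant's, are not covered.

\paragraph{A matching machine.} Take a reversible program that runs for $D$ rounds on a bounded-degree network of $N$ cells, where $D$ is at least the diameter. For $T$ between roughly $D$ and $ND^2$, a classical thermal machine with time-independent rates executes it in time $T$ with energy $\tilde O(ND^2/T)$ (Theorem~\ref{thm:clock}). This includes the cost of keeping the cells synchronized, and it can be far less than one unit per cell for the entire run.

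\paragraph{Matrix multiplication.} Consider thermal machines in $d\in\{2,3\}$ dimensions with polylogarithmically many bits per site, in which each input entry is supplied at one site. Over all sizes and layouts, the least energy for multiplying $n\times n$ matrices in time $T$ is
\[
\tilde\Theta\big(n^{2+4/d}/T\big)\qquad\text{whenever}\qquad Cn^{2/d}\log n\le T\le n^{2+4/d}
\]
(Theorem~\ref{thm:mm}). In the plane, time and energy $\tilde O(n^2)$ is therefore achievable despite thermal noise, and cannot be improved by a polynomial factor in both. In space the answer is $n^{5/3}$. Neither answer depends on the true value of the matrix multiplication exponent, and quantum thermal machines do no better than classical ones.

\section{Related work}

Landauer argued that communication has no minimum energy cost per bit~\cite{Lan96}, and Bennett's Brownian computers dissipate an amount per step that is proportional to their speed~\cite{Ben82}. Frank derived scaling laws for reversible meshes from such a proportionality~\cite{Fra99}. The expression $mL^2/T$ is thus the familiar cost of one way of moving data. What is new here, to our knowledge, is that no thermal machine can do substantially better.

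Lower bounds based on data movement go back to VLSI theory~\cite{Tho79,Sav81,Vui83}, from which we borrow the use of cyclic shifts. Grover's information friction~\cite{Gro15} and the spatial computer~\cite{GBB22} take a charge per bit-meter as an axiom. We derive the charge from the dynamics, and find that it depends on speed.

In stochastic thermodynamics, optimal transport bounds the dissipation needed to turn one distribution into another~\cite{AMM11,VS23}. Distance is there measured in configuration space, where writing a bit at a remote site may be a single step. Other work treats information flow between two subsystems~\cite{HE14}, the cost of a channel~\cite{TFW23,FHE26}, and the dependence on distance for particular signaling mechanisms~\cite{BM23}. Gopalakrishnan relates the cost of maintaining certain steady states to their conditional mutual information~\cite{Gop26}. Lieb--Robinson bounds~\cite{LR72} limit the speed of information with no reference to dissipation. Our law can be read as a light cone that narrows as the energy per bit decreases. Its proof uses Richardson's growth process~\cite{Ric73} and Stahl's theorem~\cite{Sta13}. The latter has also been used to attach a probability distribution to quantum entropy production; see~\cite{DJP26}.

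On the algorithmic side, Earley found that Brownian processors driven with a small bias $\eps$, and evolving independently between meetings, need time of order $\eps^{-2}$ to synchronize, against $\eps^{-1}$ for an ordinary step~\cite{Ear20}. She notes that a tube-shaped phase space would avoid the penalty. Our machine realizes such a shape for a whole network by local elastic couplings. Mesh algorithms for matrix multiplication in $O(n)$ steps in two dimensions and $O(n^{2/3})$ steps in three are due to Cannon~\cite{Can69} and Stout~\cite{Sto24}. We need only a reversible version of the recursive approach.

\section{Potential Loopholes}

Why not simply charge each bit for its own journey? There are three ways for a machine to frustrate such accounting, and each shapes the proof.
\begin{itemize}
\item \textbf{Dilution:} A bit may be stored as a faint bias spread over many sites, none of which changes noticeably when the bit moves. We therefore track the mutual information between the message and a region. We show that a gate on the boundary of the region can increase this only if it dissipates energy \emph{and} sees something about the message that the region does not yet know.
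\item \textbf{Redundancy and Secret Sharing:} Many boundary gates may see the same thing, or each may hold a share that is useless alone. Their contributions across a fixed cut then bear no useful relation to the length of the message. We instead let the region grow at random, one gate at a time. The sum of the contributions becomes exactly the rate at which the growing region learns.
\item \textbf{Entanglement:} In a quantum machine there is no joint distribution on which to condition. Stahl's theorem supplies a real random variable that plays the part of the missing log-likelihood ratio.
\end{itemize}

\section{Physical Assumptions}\label{sec:model}

Logarithms are natural, and energy is measured in units of Boltzmann's constant times the temperature. We write $H$ for Shannon or von Neumann entropy and $\KL(\cdot\|\cdot)$ for relative entropy.

\subsection{Local Dynamics}
A \emph{thermal machine} has finitely many \emph{sites}, each a finite classical or quantum system, and finitely many \emph{gates}. A gate $e$ acts on a set of sites, also denoted $e$, whose joint state space has dimension $q_e$. Each gate fires at rate one. When it fires at time $t$ it applies a channel $K_e=K_e(t)$ to its sites: a stochastic matrix classically, or a completely positive trace-preserving map in general. The state therefore obeys
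\[
\dot\rho_t=\sum_e\,(K_e\rho_t-\rho_t).
\]
Every continuous-time Markov chain with local transitions and bounded local rates has this form, after a choice of time unit. The dependence on $t$ may be any measurable one, so a perfect global clock is available for free.

The state $\rho_t$ also includes a finite reference system $X$, the \emph{message}, which no gate touches. For a set $S$ of sites, $I_t(S)$ is the mutual information between $X$ and $S$ at time $t$. It is nondecreasing in $S$.

\subsection{Energy}
A firing of $e$ in state $\omega$ releases expected heat $\tr(Q_e\omega)$, for some uniformly bounded observable $Q_e=Q_e(t)$. Our one thermodynamic assumption is that a single firing respects the second law:
\begin{equation}\label{eq:second}
H(K_e\omega)-H(\omega)+\tr(Q_e\omega)\ge0
\end{equation}
for every joint state $\omega$ of the sites and $X$ (every joint distribution, for a classical machine). The \emph{energy} of a run of length $T$ is its entropy production,
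\begin{equation}\label{eq:energy}
E=\int_0^T\sum_e\tr(Q_e\rho_t)\,dt+H(\rho_T)-H(\rho_0).
\end{equation}
By the first law, this is the work supplied plus the free energy drawn from the machine's own state. If $X$ is classical, $E$ is the average of the energies of the runs on the individual messages.

In the standard classical model~\cite{Sei12}, a jump $z\to z'$ releases heat $\log\big(K_e(z,z')/K_e(z',z)\big)$. The left side of~\eqref{eq:second} is then the relative entropy between the distributions $\omega(z)K_e(z,z')$ and $(K_e\omega)(z')K_e(z',z)$, so the assumption holds. For a quantum gate implemented by a unitary interaction with a fresh thermal reservoir, \eqref{eq:second} is Landauer's principle~\cite{RW14}.

\subsection{Geometry, Inputs and Outputs}\label{sec:geometry}
A machine is \emph{$d$-dimensional} if its sites are distinct points of $\Z^d$, each gate has diameter at most $r$ in the maximum norm, and each gate meets at most $\Delta$ gates. Here $d$, $r\ge1$ and $\Delta$ are constants, on which other constants may depend. The number of sites is unrestricted.

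To compute a function, the designer assigns each input entry and each output entry to one site. The machine has \emph{word length} $b\ge1$ if each site has dimension at most $2^b$ and is assigned at most $b$ output entries. The gates do not depend on the input. Changing some input entries must leave unchanged the joint initial state of the sites that hold none of them. This permits arbitrary shared randomness and entanglement. At time $T$, each output site is measured to obtain its entries, and the result must be correct with probability at least $2/3$. Energy is taken in the worst case over inputs.

\subsection{What Is Left Out}
We do not charge for building the machine, loading the input or reading the output, which only strengthens the lower bounds. The model excludes noiseless Hamiltonian evolution. Some such exclusion is necessary, since an ideal projectile in a vacuum carries information without dissipation. Section~\ref{sec:newton} shows that inertia by itself does not evade the law.

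\section{The Cost of Moving Information}

Let $\partial S$ be the set of gates that meet $S$ but are not contained in it. Given a set $V$ of receiving sites, define a random increasing family $(S_u)_{u\ge0}$ as follows. Start from $S_0=V$, and let each $e\in\partial S_u$ be \emph{absorbed} at rate one, which replaces $S_u$ by $S_u\cup e$. This process is a device of the proof, independent of the machine's evolution. One should think of $S_L$ as a neighborhood of $V$ of radius about $L$.

\begin{theorem}[Transport law]\label{thm:law}
For every thermal machine, initial state, set $V$, and all $L,T>0$ and $\beta\ge0$,
\[
I_T(V)\;\le\;\Ex\, I_0(S_L)\;+\;(2\beta+4)\,\frac{TE}{L^2}\;+\;e^{-\beta}M,
\qquad\text{where } M=\Ex\sum_{e\subseteq S_L}q_e^2 .
\]
\end{theorem}

With $\beta=\log M$, the receiver learns $O(1+(TE/L^2)\log M)$ nats beyond what its neighborhood knew at the outset. A logarithm is unavoidable: one token, driven along one of $k$ parallel tracks, delivers about $\log k$ nats with $T,E=O(L)$.

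Both sides of the inequality are continuous in $\rho_0$, so we may assume that $\rho_0$ has full rank. Then $\rho_t\succeq e^{-t\cdot\#\text{gates}}\rho_0$, and all entropies below are Lipschitz on $[0,T]$. Put $\sigma_e(t)=\KL(K_e\rho_t\|\rho_t)$. Since
\[
\frac{d}{dt}H(\rho_t)=-\sum_e\tr\big[(K_e\rho_t-\rho_t)\log\rho_t\big]=\sum_e\big[\sigma_e+H(K_e\rho_t)-H(\rho_t)\big],
\]
assumption~\eqref{eq:second} gives
\begin{equation}\label{eq:sigma}
\int_0^T\sum_e\sigma_e(t)\,dt\le E .
\end{equation}

\subsection{What one gate can do}
Write $\iota_e(S)=I_t(S\cup e)-I_t(S)$ for what gate $e$ sees of the message beyond what $S$ already knows.

\begin{lemma}\label{lem:gate}
For all $S$, $v>0$ and $\beta\ge0$, and almost all $t$,
\[
\frac{d}{dt}I_t(S)\le\sum_{e\in\partial S}\Big[\,v\,\iota_e(S)+v\,q_e^2e^{-\beta}+\frac{\beta+2}{2v}\,\sigma_e\Big].
\]
\end{lemma}

Besides data processing, we use two results on matrices. Stahl's theorem~\cite{Sta13} says that for Hermitian $A$ and positive semidefinite $G$, the function $s\mapsto\tr\exp(A-sG)$ is the Laplace transform of a positive measure supported between the extreme eigenvalues of $G$. Adding a multiple of the identity extends this to Hermitian $G$, and analyticity extends it to all real $s$. Lieb's inequality~\cite{Lie73} says that for positive definite $A,B,C$,
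\begin{equation}\label{eq:lieb}
\tr\exp(\log A-\log B+\log C)\le\int_0^\infty\tr\big[A(B+\lambda)^{-1}C(B+\lambda)^{-1}\big]\,d\lambda .
\end{equation}
Both are elementary for diagonal matrices, which is all that the classical case needs.

\begin{proof}
Fix $t$. Subscripts on states denote marginals, extended by the identity when necessary. Writing $\rho'=K_e\rho$, we have $\frac{d}{dt}I_t(S)=\sum_e\Phi_e(S)$, where
\[
\Phi_e(S)=\tr\big[(\rho'-\rho)(\log\rho_{XS}-\log\rho_S)\big].
\]
If $I'$ denotes mutual information in $\rho'$, then
\begin{equation}\label{eq:phi}
\Phi_e(S)=I'(S)-I(S)-\big[\KL(\rho'_{XS}\|\rho_{XS})-\KL(\rho'_S\|\rho_S)\big]\le I'(S)-I(S).
\end{equation}
By data processing, $\Phi_e(S)\le0$ when $e$ lies inside $S$ or is disjoint from it.

Now fix $e\in\partial S$, and let $R=S\cup e$, $\iota=\iota_e(S)$ and $q=q_e$. Since $I'(S)\le I'(R)\le I(R)$, inequality~\eqref{eq:phi} gives $\Phi_e(S)\le\iota$. This settles the case $v\ge1$, so assume $v<1$. As $\Phi_e(R)\le0$,
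\begin{equation}\label{eq:G}
\Phi_e(S)\le\Phi_e(S)-\Phi_e(R)=\tr\big[(\rho_{XR}-\rho'_{XR})G\big],\quad G=\log\rho_{XR}-\log\rho_R-\log\rho_{XS}+\log\rho_S .
\end{equation}
By Stahl's theorem there is a bounded real random variable $g$ such that
\[
\Ex\, e^{-sg}=\tr\exp(\log\rho_{XR}-sG)\qquad\text{for all real }s .
\]
We claim that
\begin{equation}\label{eq:moments}
\Ex\,g=\iota,\qquad \Ex\,e^{-g}\le1,\qquad \Ex\,e^{g}\le q^2 .
\end{equation}
For the first, differentiate at $s=0$ and note that $\tr(\rho_{XR}G)=\iota$. The second is a familiar step in proofs of strong subadditivity. Apply~\eqref{eq:lieb} to $(\rho_{XS},\rho_S,\rho_R)$ and trace out $X$ and $R\setminus S$. Since $\int_0^\infty B(B+\lambda)^{-2}d\lambda$ is the identity, the right side equals $\tr\rho_S=1$. For the third, the standard inequality $\rho_{XR}\preceq q\,\rho_{XS}$ and operator monotonicity of the logarithm give $\log\rho_{XR}-\log\rho_{XS}\preceq\log q$. Hence
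\[
\Ex\,e^{g}\le q\,\tr\exp(\log\rho_{XR}-\log\rho_R+\log\rho_S).
\]
Apply~\eqref{eq:lieb} to $(\rho_{XR},\rho_R,\rho_S)$ and trace out $X$. The last trace is then at most the trace of $\rho_S$ as an operator on $R$, which is at most $q$.

Let $\varphi(x)=e^{-x}-1+x\ge0$, so that $\Ex\,\varphi(g)\le\iota$ by~\eqref{eq:moments}. Take $0<s\le1$. The Gibbs variational principle, $\tr(\omega A)+H(\omega)\le\log\tr e^A$, applied to $\omega=\rho'_{XR}$ and $A=\log\rho_{XR}-sG$, gives
\[
-s\tr(\rho'_{XR}G)\le\KL(\rho'_{XR}\|\rho_{XR})+\log\Ex\,e^{-sg}\le\sigma_e+\Ex\,e^{-sg}-1 .
\]
Together with~\eqref{eq:G}, this yields
\begin{equation}\label{eq:young}
s\,\Phi_e(S)\le\sigma_e+\Ex\,\varphi(sg).
\end{equation}
For $x\le0$, the power series of $\varphi$ shows that $\varphi(sx)\le s^2\varphi(x)$. For $x\ge0$ we have $\varphi(sx)\le s^2x^2/2$, and the bounds $x^2/(2+x)\le\varphi(x)\le x$ imply
\[
x^2\le(\beta+2)\varphi(x)+x(x-\beta)_+ .
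\]
By~\eqref{eq:moments} and Markov's inequality,
\[
\Ex\,g(g-\beta)_+\le\int_\beta^\infty(2x-\beta)\,q^2e^{-x}\,dx=(\beta+2)q^2e^{-\beta}.
\]
Therefore $\Ex\,\varphi(sg)\le\frac12s^2(\beta+2)(\iota+q^2e^{-\beta})$. Substituting this into~\eqref{eq:young} with $s=2v/(\beta+2)$ proves the lemma.
\end{proof}

\subsection{Shrinking the neighborhood}
We now watch the machine through a window that starts out large and shrinks toward the receiver at speed $v$. The information lost by shrinking cancels the terms $v\,\iota_e$ exactly.

\begin{lemma}\label{lem:sweep}
Let $v=L/(2T)$. Suppose that there are $\eta_e\ge0$ and $a_e(t)\ge0$ such that, for all $S$ and almost all $t$,
$\frac{d}{dt}I_t(S)\le\sum_{e\in\partial S}[v\,\iota_e(S)+v\,\eta_e+a_e(t)]$. Then
\[
I_T(V)\le\Ex\,I_0(S_L)+\frac2L\int_0^T\sum_ea_e(t)\,dt+\Ex\sum_{e\subseteq S_L}\eta_e .
\]
\end{lemma}

\begin{proof}
Put $J(u,t)=\Ex\,I_t(S_u)$ and $p_e(u)=\Pr[e\in\partial S_u]$. By the definition of the growth process,
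\[
\partial_uJ=\Ex\sum_{e\in\partial S_u}\iota_e(S_u)\ge0 .
\]
Moreover, $\int_0^Lp_e(u)\,du$ is the expected number of times that $e$ is absorbed before $L$. It is therefore at most $\Pr[e\subseteq S_L]\le1$.

For $u_0\in[0,L/2]$, let $u(t)=u_0+v(T-t)$, which lies in $[0,L]$. Then
\[
\frac{d}{dt}J(u(t),t)=\partial_tJ-v\,\partial_uJ\le\sum_ep_e(u(t))\,\big(v\eta_e+a_e(t)\big).
\]
Integrate over $[0,T]$ and use the monotonicity of $J$ in $u$:
\[
J(0,T)-J(L,0)\le\sum_e\eta_e\Pr[e\subseteq S_L]+\int_0^T\sum_ep_e(u(t))\,a_e(t)\,dt .
\]
Finally, average over uniform $u_0\in[0,L/2]$. For each $t$ and $e$, the average of $p_e(u(t))$ is at most $2/L$.
\end{proof}

Theorem~\ref{thm:law} follows from Lemmas~\ref{lem:gate} and~\ref{lem:sweep} and inequality~\eqref{eq:sigma}, with $\eta_e=q_e^2e^{-\beta}$ and $a_e=(\beta+2)T\sigma_e/L$.

\subsection{Classical mechanics with friction}\label{sec:newton}
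In a \emph{Newtonian machine}, site $i$ is a unit mass with position $x_i$ and momentum $p_i$ in $\mathbb R^3$, and
\[
dx_i=p_i\,dt,\qquad dp_i=\Big(f_i(t,x_i)+\sum_{e\ni i}f_{e,i}(t,x_e)-\gamma p_i\Big)dt+\sqrt{2\gamma}\,dW_i .
\]
Here $\gamma>0$ is the friction coefficient and the $W_i$ are independent Brownian motions. The gates are now interactions among fixed sets of particles. We assume that each force vector $f_e=(f_{e,i})_{i\in e}$ has norm at most $F$, and that each particle takes part in at most $\Delta$ interactions. The message $X$ is classical. We also make the customary regularity assumption: the densities $P_t(\cdot\mid X)$ are smooth and positive, and decay well enough that the entropies of their marginals may be differentiated under the integral and integrated by parts. Heat plus entropy change then takes the usual form
\[
E=\gamma\int_0^T\sum_i\Ex|\xi_i|^2\,dt,\qquad \xi_i=p_i+\nabla_{p_i}\log P_t(\cdot\mid X).
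\]
There is no limit on the precision with which the final state may be measured.

\begin{theorem}\label{thm:newton}
Every such Newtonian machine satisfies
$\displaystyle I_T(V)\le\Ex\,I_0(S_L)+\frac{2\Delta F^2}{\gamma}\cdot\frac{TE}{L^2}$.
\end{theorem}

\begin{proof}
Fix $S$. Let $z_S$ be the positions and momenta in $S$, let $P$ be their density given $X$, and let $\bar P$ be their unconditional density. For a random vector $Y$, write $[Y]=\Ex(Y\mid X,z_S)-\Ex(Y\mid z_S)$. Both $P$ and $\bar P$ solve Fokker--Planck equations, in which the forces are replaced by the respective conditional expectations. Differentiating their relative entropy and integrating by parts gives
\[
\frac{d}{dt}I_t(S)=\sum_{e\in\partial S}\ \sum_{i\in e\cap S}\Ex\big([f_{e,i}]\cdot w_i\big)-\gamma\sum_{i\in S}\Ex|w_i|^2,\qquad w_i=\nabla_{p_i}\log(P/\bar P).
\]
All other drift terms are functions of $z_S$, and cancel. The logarithmic gradient of a marginal density is the conditional expectation of the full logarithmic gradient. Thus $w_i=[\xi_i]$, and $\Ex|w_i|^2\le\Ex|\xi_i|^2$. Pinsker's inequality gives $\Ex|[f_e]|^2\le2F^2\iota_e(S)$. By Cauchy--Schwarz, gate $e$ contributes at most
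\[
\Big(2F^2\iota_e(S)\sum_{i\in e}\Ex|\xi_i|^2\Big)^{1/2}\le v\,\iota_e(S)+\frac{F^2}{2v}\sum_{i\in e}\Ex|\xi_i|^2 .
\]
Apply Lemma~\ref{lem:sweep}, taking $\eta_e=0$ and the last term as $a_e$.
\end{proof}

From here on, $F$ and $\gamma$ are constants. The conventions of Section~\ref{sec:geometry} apply to Newtonian machines, with the particles labeled by points of $\Z^d$ and with $b$ limiting only the number of outputs per site.

\subsection{The law on a lattice}

\begin{corollary}\label{cor:lattice}
Consider a $d$-dimensional thermal or Newtonian machine of word length $b$. Suppose that $X$ is initially independent of the joint state of the sites within distance $L\ge r$ of a nonempty set $V$. Then
\[
I_T(V)\le O\big(b+\log(|V|L)\big)\,\frac{TE}{L^2}+1+4|V|H(X)2^{-L/r}.
\]
\end{corollary}

\begin{proof}
Let $j=\lfloor L/r\rfloor$ and $u=j/(6\Delta)$. Drive the growth process by independent Poisson clocks on the gates. For $S_u$ to reach distance $ir$ from $V$, some chain of $i$ gates must ring in order before $u$, with the first meeting $V$ and each meeting the next. For $i\ge j$ this has probability at most $|V|(\Delta u)^i/i!\le|V|2^{-i}$.

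Since $I_0(S)\le2H(X)$ for all $S$, it follows that $\Ex\,I_0(S_u)\le2H(X)|V|2^{-j}$. Summing over $i$ also gives $\Ex|S_u|=O(|V|^2L^d)$. Apply Theorem~\ref{thm:law} or~\ref{thm:newton} with $u$ in place of $L$. In the thermal case, take $\beta=\log(1+M)=O(b+\log(|V|L))$.
\end{proof}

In a computer, sources and destinations may be intermingled. The next form of the law allows for this.

\begin{corollary}\label{cor:wires}
Consider such a machine computing a function. Suppose that, for some fixed setting of the other inputs, the function reproduces $m$ input bits as $m$ output entries, each assigned to a site at distance more than $2L$ from its source. If $m\ge C$ and $L\ge C\log m$ for a large enough constant $C$, then
\[
TE=\Omega\Big(\frac{mL^2}{b+\log(mL)}\Big).
\]
\end{corollary}

\begin{proof}
Tile $\Z^d$ by cubes of side $L$, and mark each cube independently with probability $\theta=3^{-d}$. Keep a bit if its destination lies in a marked cube and the $3^d$ cubes around its source, including its own, are all unmarked. The destination cube is not among these, so a bit is kept with probability $\theta(1-\theta)^{1/\theta}\ge\theta/4$. Fix a marking that keeps $m'\ge\theta m/4$ bits.

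Let $V$ be the set of their destinations. All of their sources are at distance more than $L$ from $V$. Let $X$ be a uniformly random setting of the kept bits, and fix the remaining inputs. By Fano's inequality and data processing, $I_T(V)\ge(2m'/3-1)\log2$. The last term in Corollary~\ref{cor:lattice} is at most $4m^22^{-L/r}\le1$, and the claim follows.
\end{proof}

\section{Computing at the Viscous Limit}

A \emph{reversible network program} runs on a connected graph of $N\ge2$ cells with constant maximum degree $\Delta$. Each cell holds at most $b$ bits. The graph has a proper coloring $\chi$ by colors $0,\dots,c-1$, where $c\ge4$ is a constant and some colors may be unused. In each \emph{round} the colors take turns in order. On its turn, a cell applies a bijection to its own contents. The bijection may depend on the cell, the round number and the contents of its neighbors.

\begin{theorem}\label{thm:clock}
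Consider a reversible network program with $D$ rounds, where $D$ is at least the diameter of the graph. Let $\Lambda=\log(2NDb)$, and suppose that $C\Lambda D\le T\le ND^2$ for a large enough constant $C$. There is a classical thermal machine with time-independent rates that, started on the program's input, holds its output at time $T$ with probability at least $0.99$, and uses energy
\[
E=O(\Lambda^2ND^2/T).
\]
The machine has one site of $b+O(\Lambda)$ bits per cell, and one gate per cell, acting on that cell and its neighbors.
\end{theorem}

The naive design makes each cell wait for its neighbors, and under a weak drive such waiting is slow~\cite{Ear20}. Instead we give each cell a rotor, join neighboring rotors by springs, and apply the same small torque to all of them. A cell applies its bijection when its rotor passes a notch, and undoes it if the rotor slips back. The danger is that discrete rotors might lock one another in place. We choose the rates so that the torque leaves the equilibrium distribution of the springs exactly unchanged.

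\subsection{Physical implementation}

\paragraph{The Rotors.} Set $k=\lceil C_0\Lambda\rceil$ for a large constant $C_0$, and put $R=7\Delta k$, $P=cR$ and $\delta=2\pi/P$. The rotor of cell $a$ has an integer height $h_a$, and one revolution is $P$ steps. The springs have potential energy $-\log\mu(h)$, where
\[
\mu(h)=\prod_{\text{edges }aa'}w(h_a-h_{a'}),\qquad w(x)=\Big(\frac{2+\cos\delta x}{3}\Big)^k .
\]
Regard $\mu$ as a function of real variables. The $j$th derivative of $2+\cos\delta x$ is at most $\delta^j(2+\cos\delta x)$ in absolute value. By the product rule, $|\partial_a^j\mu|\le(\Delta k\delta)^j\mu\le4^{-j}\mu$.

Let $\psi(x)=x/(e^x-1)=\sum_j\lambda_jx^j$, whose coefficients satisfy $\lambda_0=1$ and $|\lambda_j|\le1$. Define
\[
\kappa_a^{\pm}(h)=\frac{\psi(\mp\partial_a)\,\mu(h)}{\mu(h)} .
\]
Then $\kappa_a^\pm\in[2/3,4/3]$, and it depends only on the heights of $a$ and its neighbors modulo $P$. As a function of $h_a$, the weight $\mu$ is a finite sum of exponentials with frequencies at most $1/4$. We may therefore apply the identities $\psi(-x)=e^x\psi(x)$ and $\psi(-x)=x+\psi(x)$ term by term. With $\mathbf 1_a$ the unit vector at $a$, they give
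\begin{equation}\label{eq:balance}
\mu(h)\,\kappa_a^+(h)=\mu(h+\mathbf 1_a)\,\kappa_a^-(h+\mathbf 1_a),\qquad
\sum_a(\kappa_a^+-\kappa_a^-)=\sum_a\partial_a\log\mu=0 .
\end{equation}
The last equality holds because $\mu$ depends only on height differences.

Let $\eps=9DP/T$, which is at most $1/2$ when $C$ is large. Height $h_a$ jumps by $\pm1$ at rate $(1\pm\eps)\kappa_a^\pm/4$, so the total rate at each cell is less than one. By~\eqref{eq:balance}, the flows of $\mu$ into and out of $h$ are
\[
\frac{\mu(h)}4\sum_a\big[(1+\eps)\kappa_a^-+(1-\eps)\kappa_a^+\big]
\quad\text{and}\quad
\frac{\mu(h)}4\sum_a\big[(1+\eps)\kappa_a^++(1-\eps)\kappa_a^-\big],
\]
and these are equal. Thus $\mu$ is an invariant measure for every torque. This is the mechanism of the gradient condition for driven lattice gases~\cite{KLS84}.

\paragraph{Staying in Step.} Call $h$ \emph{synchronized} if $|h_a-h_{a'}|\le R-1$ on every edge. Fix a root cell $o$, and let $Z\ge1$ be the total weight of the synchronized configurations with $h_o=0$. Start from one of these, chosen with probability $\mu(h)/Z$ independently of the input.

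\begin{lemma}\label{lem:sync}
If $C_0$ is large enough, the heights remain synchronized throughout $[0,T]$, except with probability at most $\eta=e^{-10\Lambda}$.
\end{lemma}

\begin{proof}
Let $\bar w$ be $w$ on $[-(R-1),R-1]$ and zero elsewhere. It is log-concave, because $\delta R\le\pi/2$. Fix an edge $aa'$, and let $\nu(h)$ be the product of the factors $\bar w$ over all other edges. Log-concavity gives $\nu(h)\nu(h')\le\nu(h\vee h')\nu(h\wedge h')$ for the coordinatewise maximum and minimum. By the four functions theorem~\cite{AD78}, this implies $\nu(\mathcal A)\nu(\mathcal B)\le\nu(\mathcal A\vee\mathcal B)\nu(\mathcal A\wedge\mathcal B)$ for all finite sets $\mathcal A,\mathcal B$ of configurations.

Let $Z_j$ be the $\nu$-weight of the configurations with $(h_a,h_{a'})=(j,0)$. Only finitely many have nonzero weight. Taking for $\mathcal A$ and $\mathcal B$ those with values $(j,0)$ and $(0,j)$, we get $Z_jZ_{-j}\le Z_0^2$. Since $Z_j=Z_{-j}$ by symmetry, $Z_j\le Z_0\le Z$. So the synchronized configurations with $h_o=0$ and $|h_a-h_{a'}|=R-1$ have $\mu$-weight at most $2w(R-1)Z$.

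Now view heights modulo a common shift. The initial distribution is pointwise at most $\mu/Z$. By invariance, so is the distribution at every later time. Synchronization can only be lost by a jump at an endpoint of an edge whose difference is $R-1$ in absolute value. The probability of this is at most $2\Delta NT\,w(R-1)$. Finally, $\delta(R-1)\ge\pi/c$ gives $w(R-1)=e^{-\Omega(k)}$, while $NT\le e^{2\Lambda}$.
\end{proof}

\paragraph{The Data.} Extend the program to rounds indexed by all $j\in\Z$. Rounds $D,\dots,2D-1$ are those of the given program, the other rounds in $[0,10D)$ do nothing, and the pattern repeats with period $10D$. Placing the input before round $0$ determines an ideal execution in both directions.

Site $a$ stores its data and $h_a\bmod 10DP$. Its \emph{notches} are the heights $\tau=jP+\chi(a)R$. In the jump from $\tau$ to $\tau+1$, the site applies its bijection for round $j$, using its neighbors' current data. In the reverse jump it applies the inverse. No other jump changes data.

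As long as the heights are synchronized, each cell holds the value that it has in the ideal execution after exactly those updates whose notches lie below its height. This is true initially, since $|h_a|<DP/4$ and only idle rounds have notches in that range. Suppose that $a$ jumps between $\tau$ and $\tau+1$, in either direction. Each neighbor is then within $R-1$ of $\tau$, and its notches are multiples of $R$ other than $\tau$. So it has passed precisely its notches below $\tau$. These are the updates that precede $a$'s in the ideal execution, and the invariant is preserved.

\paragraph{The Time.} By~\eqref{eq:balance}, the mean height $\bar h$ has drift
\[
\frac{\eps}{4N}\sum_a(\kappa_a^++\kappa_a^-)\in\Big[\frac\eps3,\frac{2\eps}3\Big].
\]
Its integrated drift therefore lies in $[3DP,6DP]$. Its martingale part has variance at most $T/N\le D^2$, and so exceeds $DP/2$ in absolute value with probability at most $4/P^2<0.006$. In a synchronized configuration, any two heights differ by less than $DP/4$. Hence, with probability at least $0.99$, the heights stay synchronized and every $h_a(T)$ lies in $[2DP,7DP]$. Each cell then holds its part of the output.

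\paragraph{The Energy.} By~\eqref{eq:balance}, an upward jump releases heat $f+\log\mu(h+\mathbf 1_a)-\log\mu(h)$, where $f=\log\frac{1+\eps}{1-\eps}\le3\eps$ is the work done by the torque. For a fixed input, \eqref{eq:energy} becomes
\[
E=fN\,\Ex\big[\bar h(T)-\bar h(0)\big]+\Psi(T)-\Psi(0),\qquad \Psi(t)=H(\rho_t)+\Ex\log\mu(h(t)).
\]
The first term is at most $2\eps^2NT=162P^2ND^2/T$.

The remainder is the free energy drawn from the machine. We have $\Psi(0)=\log Z$. For any distribution supported on a set of states, $\Psi$ is at most the logarithm of that set's total $\mu$-weight. With probability at least $1-2\eta$, synchronization is never lost and $|h_o(T)|\le T/\eta$, by Lemma~\ref{lem:sync} and Markov's inequality. On this event the data are determined by $h$, so the state lies in a set of weight at most $(2T/\eta+1)Z$. On the complement, we use $\mu\le1$ and the bound $2^{N(b+O(\Lambda))}$ on the number of states. Conditioning on which case occurs gives
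\[
\Psi(T)-\Psi(0)\le\log2+\log(2T/\eta+1)+2\eta N(b+O(\Lambda))=O(\Lambda).
\]
Since $P=O(\Lambda)$ and $T\le ND^2$, this proves Theorem~\ref{thm:clock}.\qed

\paragraph{Practical Feasibility:} The machine uses only discrete states, and it keeps time despite thermal fluctuations. It is nevertheless idealized. As in Bennett's Brownian computers, data change only through the intended transitions, and a transition may act on a whole word. The rates are tuned to satisfy~\eqref{eq:balance}, and we make no claim about tolerance to fabrication errors. None of these idealizations is assumed in the lower bounds.

\section{Matrix Multiplication}

\begin{theorem}\label{thm:mm}
Let $d\in\{2,3\}$, and consider multiplying two $n\times n$ matrices with entries in $\{0,1\}$, over the integers, over $\mathbb F_2$, or over the Boolean semiring.
\begin{enumerate}
\item Every $d$-dimensional thermal machine, classical or quantum, with word length $b=\polylog n$ has
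\[
TE=\Omega\Big(\frac{n^{2+4/d}}{b^{2/d}(b+\log n)}\Big),
\]
whatever its size and layout. The same holds for the Newtonian machines of Section~\ref{sec:newton}.
\item For every $T$ with $Cn^{2/d}\log n\le T\le n^{2+4/d}$, some $d$-dimensional classical thermal machine with time-independent rates and word length $O(\log^2n)$ achieves $TE=O(n^{2+4/d}\log^2n)$.
\end{enumerate}
In particular, the least value of $\max(T,E)$ over these thermal machines is $\tilde\Theta(n^2)$ for $d=2$ and $\tilde\Theta(n^{5/3})$ for $d=3$.
\end{theorem}

\paragraph{The Lower Bound.} The idea is that no layout can keep both the rows and the columns of the product compact. Let $t_{ij}$ be the site of $(AB)_{ij}$, and let $L=\lfloor(n^2/2b)^{1/d}/17\rfloor$. A ball of radius $8L$ holds at most $b(17L)^d\le n^2/2$ output entries. So for independent uniform indices $i,j,i',j'$, we have $|t_{ij}-t_{i'j'}|>8L$ with probability at least $1/2$. By the triangle inequality, one of the events $|t_{ij}-t_{ij'}|>4L$ and $|t_{ij'}-t_{i'j'}|>4L$ has probability at least $1/4$. Transposing and exchanging the roles of $A$ and $B$ if necessary, we may assume it is the first.

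Let $s_{ik}$ be the site of $A_{ik}$, with $k$ uniform and independent. On that event, $s_{ik}$ is more than $2L$ from at least one of $t_{ij}$ and $t_{ij'}$. Hence $\Pr[|s_{ik}-t_{ij}|>2L]\ge1/8$. By averaging, there is a shift $\tau$ such that $|s_{ik}-t_{i,k+\tau}|>2L$ for at least $n^2/8$ pairs $(i,k)$, with indices taken modulo $n$. Fix $B$ to be the permutation matrix of this shift. Then $(AB)_{i,k+\tau}=A_{ik}$ in all three settings, and Corollary~\ref{cor:wires} gives part~1.

\paragraph{The Upper Bound.} It suffices to compute the integer product, since each of its entries determines the corresponding entry in the other two settings. We give a reversible network program on a grid of $O(n^2)$ cells with $O(n^{2/d})$ rounds.

Color the grid as a checkerboard, and let the registers hold residues modulo a prime $p$. A layer of disjoint swaps between adjacent cells takes two rounds, by the updates $(x,y)\to(x+y,y)\to(x+y,x)\to(y,x)$. Any permutation of a line of $\ell$ registers takes $\ell$ such layers, by odd--even transposition sort. An array on a cube of side $\ell$ can thus be shifted cyclically by any vector in $O(\ell)$ rounds.

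The matrix multiplication exponent over $\mathbb Q$ is less than $2.6$~\cite{Sch81}. So for a large integer constant $z$, there is a rational bilinear algorithm for $z^d\times z^d$ matrices whose number $m$ of products satisfies
\[
2\lceil m/z^{2d}\rceil<z^2 .
\]
Choose $p=O(n)$ larger than $n$ and than the denominators in this algorithm, and pad $n$ to a power of $z^d$. A matrix of order $z^{dj}$ is stored on a cube of side $z^{2j}$, with its $z^{2d}$ blocks stored recursively on the $z^{2d}$ subcubes. Each cell has registers $A_j,B_j,C_j$ for each of the $O(\log n)$ levels $j$.

Procedure $\mathsf M_j$ adds the matrix product $A_jB_j$ to $C_j$, assuming that the registers of lower levels are zero, and restores everything else. Procedure $\mathsf M_0$ is one update within a cell. Procedure $\mathsf M_j$ handles the $m$ products in $\lceil m/z^{2d}\rceil$ batches, with at most one product per subcube. For each batch it does the following:
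\begin{enumerate}
\item Add the required linear combinations of blocks of $A_j$ and $B_j$ into $A_{j-1}$ and $B_{j-1}$.
\item Run $\mathsf M_{j-1}$ on all subcubes in parallel.
\item Add the required multiples of the results $C_{j-1}$ to the blocks of $C_j$.
\item Undo Step 2, and then Step 1.
\end{enumerate}
Each of the constantly many terms in Steps 1 and 3 is handled by shifting a level-$j$ array so that the relevant block lies over the relevant subcube, adding locally, and shifting back. The number $D_j$ of layers of swaps and local updates therefore satisfies
\[
D_j\le2\lceil m/z^{2d}\rceil D_{j-1}+O(z^{2j}),
\]
which gives $D_j=O(z^{2j})$. The whole program has $O(n^{2/d})$ rounds and $O(\log^2n)$ bits per cell. Add idle rounds, if needed, to exceed the diameter. Theorem~\ref{thm:clock} now gives part~2.\qed

\medskip
Valiant also charges for construction, which makes energy of order $n^2$ unavoidable. Our machine has $O(n^2)$ sites, so the theorem is informative under that convention too. If each site costs $\polylog n$ to build, the best running time of the finished machine within an energy budget of $\tilde O(n^2)$ is $\tilde\Theta(n^2)$ in the plane and $\tilde\Theta(n^{4/3})$ in space.

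\section{Consequences for Abstract Models of Computing}

Valiant proposes an abstract model in which a process costs one unit to start, and an operation stretched over time $\tau$ costs $\tau^{-\alpha}$, for a parameter $\alpha\in[0,2]$. For thermal machines, our results single out $\alpha=1$. At that value, $N$ processes performing $D$ operations each in time $T$ are charged $N+ND^2/T$. For the programs it covers, Theorem~\ref{thm:clock} attains the second term up to logarithms and eliminates the first. Larger values of $\alpha$ already fail for the simplest task.

\begin{example}[Moving a Block]
Suppose that $m=L^d$ processes copy a cube of bits to a position $3L$ cells away, each carrying one bit from cell to adjacent cell. With $\tau=L^{1/\alpha}$, the abstract model charges time $O(L^{1+1/\alpha})$ and energy $O(m)$. For this layout and polylogarithmic word length, Corollary~\ref{cor:wires} requires $TE=\tilde\Omega(mL^2)$. So no $d$-dimensional thermal or Newtonian machine meets these charges for any $\alpha>1$, even though every memory access is local.
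\end{example}

Together, Corollary~\ref{cor:wires} and Theorem~\ref{thm:clock} let one prove tight bounds for other problems with no further reference to physics.

\begin{example}[Multiplying Integers]
For $d\in\{2,3\}$ and polylogarithmic word length, the least value of $TE$ for multiplying two $m$-bit integers on a thermal machine is $\tilde\Theta(m^{1+2/d})$. In space, the optimal value of $\max(T,E)$ is $\tilde\Theta(m^{5/6})$.

For the lower bound, multiply by $2^\tau$ with $\tau$ uniform in $[0,m)$. Each input bit is sent to a uniformly random one of $m$ outputs. For a suitable $L=\Theta((m/b)^{1/d})$, at least half of these are more than $2L$ away. Fix a $\tau$ for which half of the bits travel that far, and apply Corollary~\ref{cor:wires}.

For the upper bound, take a circuit of size $\tilde O(m)$ and polylogarithmic depth~\cite{SS71}, with bounded fan-in and fan-out. Place one gate in each cell of a grid. Any permutation of the grid is a product of $2d-1$ permutations that act within parallel lines~\cite{AB90}, and so takes $\tilde O(m^{1/d})$ rounds. For each layer of the circuit, constantly many permutations and their inverses let each gate add its operands into fresh registers. The gate then adds its value into another. Copy the output and undo the rest. Theorem~\ref{thm:clock} applies with $N=\tilde\Theta(m)$ and $D=\tilde\Theta(m^{1/d})$.
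\end{example}

\section{Concluding Thoughts}

For thermal machines, the time and energy of matrix multiplication are set by the distance that information must travel. The arithmetic fits within the same budget. This gives one part of a fine-grained, energy-centric Church--Turing thesis: a price for communication that no encoding avoids, and a machine that computes at that price.

It does not give the whole thesis. The transport law says little about problems with short outputs, such as deciding whether a matrix is singular, since a machine may be able to examine distant data without retaining it. Our upper bound is for jump dynamics, and we have not built a matching machine from masses and springs. Finally, we do not know whether the law extends to coherent quantum Hamiltonians whose only noise is a constant rate of dephasing at each site.

\end{document}
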